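# Bounding the number of tracked points in coordinate-free Thompson sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson sampling with a Gaussian process is expensive on a large candidate set because all function values are drawn jointly. MCMC-BO (Yi et al., 2024) replaces this draw by a Markov chain that reads one $2\times2$ block of the posterior at a time. We ask how large the blocks must be. We study coordinate-free samplers, which hold at most $m$ of the $N$ candidates at once and know them only through the Gaussian model, but have unlimited time and numerical memory. In the worst case over Gaussian models, total variation error $\varepsilon\le1/2$ requires $m=\Omega(\min\{N,\log(1/\varepsilon)+\log\log N\})$, and $m=\mathrm{polylog}(N/\varepsilon)$ suffices. The bounds agree up to a polynomial when $\varepsilon\le1/N$, and exact sampling requires $m=\Theta(N)$. For each fixed $m$, we also construct Gaussian linear bandits on which, for $N^{\Omega(1)}$ rounds, Thompson sampling has Bayesian regret $\mathrm{polylog}(N)\sqrt T$ and every coordinate-free $m$-point policy has linear regret.

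## 1 Introduction

Bayesian optimization (BO) chooses expensive evaluations with the help of a Gaussian process (GP) model. Thompson sampling (TS) evaluates each candidate with its posterior probability of being the maximizer. This probability depends on the joint law of all candidates, and in high dimension there are too many candidates to store.

Yi et al. (2024) proposed MCMC-BO to avoid this cost. Its Metropolis–Hastings routine holds a current point and a proposal, and decides between them from their bivariate posterior. The number of tracked points does not grow with the mesh. The authors note that the stationary law differs from that of TS, and present the chain as an approximation to TS assembled from $2\times2$ submatrices.

One might hope to make the approximation accurate with a better acceptance rule, longer runs, or a few interacting chains. We study these options together. An *$m$-point sampler* may use any procedure that holds at most $m$ candidates at a time and sees their joint posterior, but not their coordinates. Our contributions are as follows.

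- **No fixed block size approximates TS.** For each $m$, there are priors on arbitrarily many candidates $N$ on which every $m$-point sampler has total variation error at least $1-2N^{-c_m}$, with $c_m>0$. Error $e^{-O(m)}$ is already unavoidable on $O(m)$ candidates (Theorem 4).
- **The cost in evaluations can be exponential.** For each fixed $m$, there are Gaussian linear bandits on which TS reaches small average Bayesian regret after $\mathrm{polylog}(N)$ evaluations, while every $m$-point policy needs $\Omega(N^{c_m})$ (Theorem 5).
- **Polylogarithmic blocks suffice.** Given unlimited time and numerical memory, $\mathrm{polylog}(N/\varepsilon)$ points give error $\varepsilon$ for every Gaussian posterior, however ill-conditioned. For $\varepsilon\le1/N$, this matches the lower bound up to a polynomial (Theorem 10).

## 2 Related Work

Phan et al. (2019) and Mazumdar et al. (2020) show that errors in the posterior can give TS polynomial or linear regret. In our setting every posterior quantity is exact. Menet et al. (2025) estimate the Gaussian probability of maximality quickly by neglecting correlations. Balagopalan and Jun (2025) observe that duplicated arms mislead a particular rule based on pairwise scores. Regret lower bounds are known for individual algorithms, including GP-UCB (Wang and Zhang, 2023; Xu, 2026) and GP-TS (Takeno and Iwazaki, 2026). Our lower bounds apply to all rules of a given block size.

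The closest questions come from discrete choice. Chierichetti et al. (2024) show that slates of size $\Theta(\sqrt N)$ are necessary and sufficient to predict a general random utility model to constant error. Cherapanamjeri et al. (2026) show that pairwise winning probabilities do not identify a correlated Gaussian utility model. Items have names in those problems, and with names the $2\times2$ blocks would determine a Gaussian model completely. Our samplers are limited instead by the number of items they can hold.

The lower bounds use the parity construction of Cai, Fürer and Immerman (1992) and the bijective pebble game of Hella (1996). Lemmas 1 and 2 are their arguments adapted to vectors. What we add is the effect of the hidden parity on a Gaussian maximum, and its amplification. The upper bound is inspired by the use of low-degree approximation in Bazzi (2009) and Razborov (2009). The standard approximation for Gaussian polytopes (Klivans et al., 2008) has degree polynomial in the inverse error. We need error of order $\varepsilon/N$, which requires a different argument.

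## 3 Background

Throughout, $c,C>0$ are absolute constants that may change from line to line. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

### 3.1 Gaussian models and Thompson sampling

An *instance* is a Gaussian vector $(f(x))_{x\in D}$ with $|D|=N$, no two of whose coordinates are almost surely equal. Its maximizer $x^*$ is almost surely unique. The TS distribution $\pi$ is the law of $x^*$.

In the lower bounds, $D$ consists of unit vectors and the kernel is linear. Thus $f(x)=\langle g,x\rangle$ for a standard Gaussian vector $g$. In the sequential problem, $f$ is drawn from this prior and a query $x_t$ returns $f(x_t)$ plus independent $\mathcal N(0,1)$ noise. The regret is $R_T=\sum_{t\le T}(f(x^*)-f(x_t))$. TS draws $x_t$ from the current posterior law of $x^*$.

### 3.2 Samplers that track $m$ points

An **$m$-point sampler** is told $N$ and maintains a list of at most $m$ candidates, initially empty. The *view* of a list is the mean vector and covariance matrix of $f$ on it. Using all views seen so far and its own randomness, the sampler repeatedly does one of the following.

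1. It drops an entry.
2. If the list has fewer than $m$ entries, it chooses a nonnegative function $w$ and appends a random $y\in D$. The probability of $y$ is proportional to $w(\text{view of the list extended by }y)$. The draw is uniform if all weights vanish.
3. It outputs an entry and stops.

The sampler must stop almost surely. Let $m^*(N,\varepsilon)$ be the least $m$ for which some $m$-point sampler is within $\varepsilon$ of $\pi$ in total variation on every instance with at most $N$ candidates.

An **$m$-point policy** selects each query in this way and keeps its memory between rounds. It also sees all observations, and the kernel values between its held points and all earlier queries. It can therefore compute every past or present posterior on its list.

On our hard instances, views determine Euclidean distances. The Metropolis–Hastings version of MCMC-BO on the mesh $D$, with a uniform start and an isotropic proposal, is thus a 2-point policy. This remains true for any acceptance rule based on the view, any number of transitions, and any batch of non-interacting chains.

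GP-UCB, expected improvement and the knowledge gradient, with uniform tie-breaking, can also be run as 2-point policies with arbitrarily small failure probability. Their score at $x$ depends only on the set of posterior views of pairs $(x,y)$, and repeated draws reveal this set.

The model excludes methods that use coordinate axes, such as the Langevin routine of MCMC-BO. Some such restriction is needed. If coordinates, or pairwise distinct posterior means, can serve as names, then two points and unlimited memory suffice to record the entire covariance matrix.

## 4 Instance Design

We build two point sets that an $m$-point sampler cannot tell apart, although one has a larger Gaussian maximum.

An **$m$-match** between finite sets of vectors $P,P'$ is a relation $\sim$ between lists of equal length at most $m$, with three properties.

- The empty lists are related.
- Related lists have the same Gram matrix, and remain related when the same position is deleted from both.
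- If $\bar x\sim\bar x'$ have length less than $m$, there is a bijection $\psi:P\to P'$ with $(\bar x,y)\sim(\bar x',\psi(y))$ for all $y$.

**Lemma 1.** *Given an $m$-match, the runs of an $m$-point sampler on $P$ and $P'$ can be coupled so that they make the same decisions and always hold related lists.*

*Proof.* Related lists have equal views, so shared randomness gives equal decisions. For a draw, $\psi$ preserves the weights. We draw $y$ in the first run and use $\psi(y)$ in the second. ∎

Equality is an $m$-match, and so is the inverse of an $m$-match. Matches also extend to two operations on sets placed in mutually orthogonal spaces.

- For a **union** $P_1\sqcup\dots\sqcup P_\ell$, relate two lists if corresponding entries lie in corresponding parts and the sublists in each part are related.
- For a **product** $P_1\times\dots\times P_\ell=\{\ell^{-1/2}(x_1,\dots,x_\ell):x_i\in P_i\}$, relate two lists if they are related in every factor.

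The required bijections are the union and the product of the individual ones.

Fix a connected simple 3-regular graph $H=(V,E)$ on $n\le Cm$ vertices with the following property: deleting any set $S$ of at most $m$ vertices leaves a component $B(S)$ with more than $n/2$ vertices. Such graphs exist. For an absolute $h>0$ and every large even $n$, some 3-regular graph has at least $h|U|$ edges leaving each set $U$ with $|U|\le n/2$ (Bollobás, 1988). If all components of $H-S$ had at most $n/2$ vertices, then $h(n-|S|)\le3|S|$. This fails for $n>(1+3/h)m$.

For $b\in\{\pm1\}^V$, define a set of $4n$ unit vectors in $\mathbb R^E$, with standard basis $(\mathbf 1_e)$, by

$$
P_b=\Big\{\tfrac1{\sqrt3}\sum_{e\ni v}a_e\mathbf 1_e\;:\;v\in V,\ a_e\in\{\pm1\},\ \prod_{e\ni v}a_e=b_v\Big\}.
$$

The four vectors associated with $v$ are said to lie *over* $v$. Let $P_+$ have $b\equiv1$, and let $P_-$ have $b_v=-1$ at exactly one vertex.

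**Lemma 2.** *There is an $m$-match between $P_+$ and $P_-$.*

*Proof.* Let $b$ be the sign pattern of $P_-$, and let $\kappa\in\{\pm1\}^E$ act on $\mathbb R^E$ coordinatewise. Call $v$ a *defect* of $\kappa$ if $\prod_{e\ni v}\kappa_e\ne b_v$. If $v$ is not a defect, $\kappa$ maps the points of $P_+$ over $v$ onto those of $P_-$ over $v$.

For a list $\bar x$ lying over the vertex set $S$, put $\bar x\sim\kappa\bar x$ whenever $\kappa$ has exactly one defect and it belongs to $B(S)$. The choice $\kappa\equiv1$ relates the empty lists. Gram matrices are preserved, and deleting an entry can only enlarge $B(S)$.

Suppose the lists have length less than $m$. For each $v$, choose $u_v\in B(S\cup\{v\})\subseteq B(S)$. Negate $\kappa$ along a path in $B(S)$ from its defect to $u_v$. The resulting $\kappa_v$ has the single defect $u_v\ne v$, and agrees with $\kappa$ on all edges meeting $S$. Setting $\psi(y)=\kappa_vy$ for $y$ over $v$ gives the bijection. ∎

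**Lemma 3.** *Let $Y_+$ and $Y_-$ be independent, with $Y_\pm$ distributed as $\max_{x\in P_\pm}\langle g,x\rangle$. Then*

$$
\Delta:=\mathbb EY_--\mathbb EY_+\ge e^{-Cm},\qquad \beta:=\mathbb P(Y_->Y_+)-\tfrac12\ge e^{-Cm}.
$$

*Proof.* Put

$$
h_v=\sum_{e\ni v}|g_e|,\qquad l_v=h_v-2\min_{e\ni v}|g_e|,\qquad \chi_v=b_v\prod_{e\ni v}\operatorname{sign}g_e .
$$

The maximum of $\sqrt3\langle g,x\rangle$ among points over $v$ is $h_v$ if $\chi_v=1$, and $l_v$ otherwise. The indicator that this maximum is at most $t$ equals $A_v-B_v\chi_v$, where

$$
A_v=\tfrac12\big(\mathbf 1\{l_v\le t\}+\mathbf 1\{h_v\le t\}\big),\qquad B_v=\tfrac12\mathbf 1\{l_v\le t<h_v\}.
$$

Multiply over $v$ and average over the signs of $g$, keeping the magnitudes fixed. The product $\prod_{v\in U}\chi_v$ has mean zero unless no edge leaves $U$. Since $H$ is connected, only $U=\emptyset$ and $U=V$ contribute, and $\prod_{v\in V}\chi_v=\prod_vb_v$.

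Let $F_\pm$ be the distribution function of $\sqrt3Y_\pm$. As $n$ is even,

$$
F_+(t)-F_-(t)=2^{1-n}\,\mathbb P(l_v\le t<h_v\text{ for all }v)\ge0 .
$$

If every $|g_e|$ lies in $[1,3/2]$, then $l_v\le2$ and $h_v\ge3$ for all $v$. Hence $F_+-F_-\ge e^{-Cn}$ on $[2,3)$. Integrating in $t$ proves the first claim.

Since $F_-$ is continuous, $\beta=\mathbb E(F_+-F_-)(\sqrt3Y_-)$. For $P_-$ we have $\prod_v\chi_v=-1$, so some $\chi_v$ equals $1$ because $n$ is even. Therefore $\sqrt3Y_-\in[2,3)$ whenever every $|g_e|$ lies in $[2/3,1)$. This event has probability at least $e^{-Cn}$, which proves the second claim. ∎

## 5 Lower Bounds

The gaps in Lemma 3 are small. Taking products amplifies them and preserves the match.

### 5.1 Sampling error

**Theorem 4.** *For all $m,\ell\ge1$, there are $n\le Cm$, $\beta\ge e^{-Cm}$ and a set of $N=(8n)^\ell$ unit vectors in $\mathbb R^{3n\ell}$ with the following property. Under the linear kernel, the output law $\hat\pi$ of every $m$-point sampler satisfies*

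$$
\mathrm{TV}(\hat\pi,\pi)\ge\max\big\{\beta,\ 1-2e^{-\ell\beta^2/2}\big\}.
$$

*In particular, the error is at least $1-2N^{-c_m}$, where $c_m=e^{-Cm}$.*

*Proof.* Let $D$ be the product of $\ell$ copies of $P_+\sqcup P_-$. The *pattern* of a point is the element of $\{+,-\}^\ell$ that records the part used in each factor.

By Lemma 2, $P_+\sqcup P_-$ has an $m$-match with itself that exchanges the two parts. Use it in one factor, and use equality in the others. Lemma 1 couples two runs on $D$ whose output patterns differ in exactly that position. The law of the pattern under $\hat\pi$ is thus invariant under each single flip, so it is uniform.

The maximizer of $f$ is found separately in each factor. Under $\pi$, the signs of the pattern are therefore independent, and each equals $-$ with probability $1/2+\beta$. The first sign gives the bound $\beta$. For the other bound, apply Hoeffding's inequality under both laws to the event that more than $(1+\beta)\ell/2$ signs equal $-$. ∎

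The same bounds hold, up to an arbitrarily small loss, for the squared exponential kernel with a sufficiently large lengthscale $\lambda$. Views are still functions of Gram matrices, so the output pattern is still uniform. For a fixed $x_0\in D$, the process $\lambda(f(x)-f(x_0))$ converges in law to $\langle g,x-x_0\rangle$ as $\lambda\to\infty$, so $\pi$ converges to the law above.

### 5.2 Regret

We now hide one product of $P_-$ among many products of $P_+$. Observations elsewhere leave it at its prior, so the match persists during the run.

**Theorem 5.** *For all integers $m\ge1$ and $M\ge4$, there is a set of $N$ unit vectors, with $M\le N\le M^{\exp(Cm)}$, such that the following holds under the linear-kernel prior for all $1\le T\le M/4$.*

1. *TS has $\mathbb ER_T\le C\log N\sqrt{mT\log(1+T)}$.*
2. *Every $m$-point policy has $\mathbb ER_T\ge T/2$.*

*Proof.* Let $s=\sqrt{6\log M}$ and $\ell=\lceil(2s+1)^2/\Delta^2\rceil$. Let $D=D_1\sqcup\dots\sqcup D_M$, where $D_1$ is the $\ell$-fold product of $P_-$ and every other part is the $\ell$-fold product of $P_+$. Then $N=M(4n)^\ell\le M^{\exp(Cm)}$.

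The maximum of $f$ on a part is a 1-Lipschitz function of $g$. Its mean is $\sqrt\ell\,\mathbb EY_-$ for $D_1$ and $\sqrt\ell\,\mathbb EY_+$ for the other parts. These means differ by at least $2s+1$. By Gaussian concentration, the event

$$
\mathcal G=\Big\{\max_{D_1}f\ge1+\max_{D\setminus D_1}f\Big\}
$$

fails with probability at most $Me^{-s^2/2}=M^{-2}$.

*The lower bound.* Form $D^0$ by replacing $D_1$ with another product of $P_+$. All parts of $D^0$ are interchangeable, so a policy on $D^0$ queries the first part within $T$ rounds with probability at most $T/M$.

Match $D$ with $D^0$ using Lemma 2 on the first part and equality elsewhere. Use the same noise in both runs, and the same function values outside the first part. Until the first part is queried, its points are orthogonal to all earlier queries. The coupling of Lemma 1 therefore preserves everything the policy sees, and the two runs first query that part at the same time.

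On $D$, with probability at least $1-T/M-M^{-2}\ge11/16$, the event $\mathcal G$ holds and $D_1$ is not queried. In that case $R_T\ge T$.

*The upper bound.* We use the decomposition of Russo and Van Roy (2014). Let $\mu_{t-1}$ and $\sigma_{t-1}\le1$ be the posterior mean and standard deviation. Define $U_t=\mu_{t-1}+2\sqrt{\log N}\,\sigma_{t-1}$ on $D_1$, and $U_t=0$ elsewhere. Given the past, $x_t$ and $x^*$ have the same law, so

$$
\mathbb E[f(x^*)-f(x_t)]=\mathbb E(f-U_t)(x^*)+\mathbb E(U_t-f)(x_t).
$$

Each of $x^*$ and $x_t$ lies outside $D_1$ with probability at most $M^{-2}$. Since $\mathbb E\max_Df^2\le C\log N$, these events contribute at most $C\sqrt{\log N}/M$ by Cauchy–Schwarz.

Inside $D_1$, the first term is at most $\sum_{x\in D_1}\mathbb E(f(x)-U_t(x))_+\le1/N$. The second equals $2\sqrt{\log N}\,\mathbb E[\sigma_{t-1}(x_t)\mathbf 1\{x_t\in D_1\}]$.

The part $D_1$ lies in a space of dimension $\rho=3n\ell/2\le Cm\log N$, orthogonal to the other parts. Let $V=I+\sum_{t\le T:\,x_t\in D_1}x_tx_t^\top$ on this space. The usual determinant identity gives

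$$
\sum_{t:\,x_t\in D_1}\sigma_{t-1}^2(x_t)\le2\sum_{t:\,x_t\in D_1}\log\big(1+\sigma_{t-1}^2(x_t)\big)=2\log\det V\le2\rho\log(1+T).
$$

Sum over $t\le T\le M/4$ and apply Cauchy–Schwarz. ∎

This instance has large ambient dimension, and its maximum information gain is linear in $T$ for $T\le M$. The regret bound stated by Yi et al. is therefore vacuous here, and Theorem 5 neither proves nor refutes it. The theorem rules out a guarantee comparable to the regret of TS on every prior.

## 6 Convergence Guarantee

We now show that, with enough steps, a sampler with polylogarithmically many points comes within $\varepsilon$ of $\pi$.

**Notation and assumption.** In this section and the appendix, $N\ge2$ and $X=(X_i)_{i\le N}$ is any Gaussian vector, possibly degenerate. Write $O(X)=\mathbb P(X_i\le0\text{ for all }i)$. Call $X$ *normalized* if each coordinate is identically zero or has variance one. Coordinates of the second kind are *active*.

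Views now also record which entries of a list are the same index. For an instance $f$, this can already be read from the means and covariances.

An *$r$-experiment* is a fixed finite sequence of drops and uniform draws that holds at most $r$ indices at a time. Write $X\equiv_rX'$ if every $r$-experiment gives the same law for the sequence of views on both vectors. Define $(X,i)\equiv_r(X',i')$ in the same way, with the marked index held throughout, in addition to the other $r$.

Suppose that the views of $Y$ can be computed from those of $(X,i)$, and the views of $Y'$ from those of $(X',i')$ by the same rule. Then $(X,i)\equiv_r(X',i')$ implies $Y\equiv_rY'$. This applies to subtracting $X_i$ from all coordinates, conditioning on $X_i=a$, and adding independent noise. Likewise, rescaling each coordinate by its standard deviation preserves $\equiv_r$.

### 6.1 Overview of Proof

The probability $\pi(x)$ equals $O\big((f(y)-f(x))_{y\in D}\big)$. We show that small experiments determine such probabilities very accurately. The proofs of the lemmas are in the appendix. The first lemma lets us hold one more index at the cost of one slot.

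**Lemma 6.** *(a) For every finite family of marked vectors and every $\delta>0$, some $r$-experiment identifies the $\equiv_r$ class of each member with error probability at most $\delta$. (b) If $X\equiv_{r+1}X'$, there is a bijection $i\mapsto i'$ with $(X,i)\equiv_r(X',i')$ for all $i$.*

Next, small experiments determine a smoothed version of $O(X)$.

**Lemma 7.** *Let $\Lambda\ge\log(2N)$ and $0<\eta\le1$. For normalized $X$, put $\Psi_\eta(X)=\mathbb E\prod_{i\text{ active}}\Phi(-X_i/\eta)$. If $X,X'$ are normalized and $X\equiv_rX'$ with $r\ge(C\Lambda/\eta)^C$, then $|\Psi_\eta(X)-\Psi_\eta(X')|\le e^{-\Lambda}$.*

Smoothing can destroy a thin polytope. The next lemma shows that most of the mass stays away from the boundary unless some single constraint has small average slack.

**Lemma 8.** *Let $\Lambda\ge\log(2N)$, and let $X$ be normalized with $O(X)\ge e^{-\Lambda}$. Suppose that $\mathbb E[-X_i\mid X\le0]\ge1/16$ for all active $i$. Then*

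$$
\mathbb P(X_i\le-c\Lambda^{-4}\text{ for all active }i)\ge\tfrac34O(X).
$$

If a constraint has small slack, we hold its index and condition on its value. Otherwise, Lemma 7 accounts for at least half of the mass, and the remainder is an integral of conditional orthant probabilities. Iterating these two steps gives the next lemma.

**Lemma 9.** *Let $0<\delta\le1/2$. If $X\equiv_rX'$ with $r\ge C\log^C(N/\delta)$, then $|O(X)-O(X')|\le\delta$.*

**Theorem 10.** *For all $N\ge3$ and $0\le\varepsilon\le1/2$, with $\log(1/0)=\infty$,*

$$
c\min\{N,\ \log(1/\varepsilon)+\log\log N\}\ \le\ m^*(N,\varepsilon)\ \le\ \min\{N,\ C\log^C(N/\varepsilon)\}.
$$

*Proof.* If $m\le c\min\{N,\log(1/\varepsilon)\}$, Theorem 4 with $\ell=1$ gives error greater than $\varepsilon$ on at most $N$ candidates. If $m\le c\log\log N$, take $\ell=\lceil3/\beta^2\rceil$. The error then exceeds $1/2$, and the number of candidates is at most $\exp(e^{Cm})\le N$. These two cases give the lower bound.

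With $N$ slots, a sampler can collect all candidates and run TS exactly. For the other upper bound, let $\varepsilon>0$ and let $N\ge2$ now be the actual number of candidates. Put $\delta=\varepsilon/(4N)$, take $r$ from Lemma 9, and use $r+1$ slots.

The sampler first draws enough uniform pairs to see every pair with probability at least $1-\varepsilon/2$. Assume this succeeds. The sampler then knows the finite set of values taken by the means and covariances. Only finitely many marked instances on $N$ indices use these values.

The sampler now repeats the following steps until it accepts.

1. Draw $x$ uniformly and hold it.
2. Use Lemma 6(a) to estimate the class of $(f,x)$, with error probability at most $\delta$.
3. Let $q$ be the TS probability of the marked index in a representative of that class. Accept $x$ with probability $\max\{q,\delta\}$.

The loop stops almost surely. When the class is correct, Lemma 9 gives $|q-\pi(x)|\le\delta$. The overall acceptance probability $a(x)$ therefore satisfies $|a(x)-\pi(x)|\le2\delta$. The output law is $a/\|a\|_1$, which is within $\|a-\pi\|_1\le2N\delta=\varepsilon/2$ of $\pi$ in total variation. The first stage contributes at most another $\varepsilon/2$. ∎

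## 7 Conclusion and Future Work

For coordinate-free samplers, no acceptance rule and no number of transitions makes a fixed block size approximate TS on all Gaussian models. The block size must grow with both the accuracy and the number of candidates, and polylogarithmic growth is enough. For example, take $N=t^{\Theta(d)}$, the mesh size in the analysis of MCMC-BO, and summable errors $\varepsilon=t^{-2}$. The worst-case block size then lies between $c\log t$ and a polynomial in $d\log t$.

For constant $\varepsilon$, we have not closed the gap between $\log\log N$ and $\mathrm{polylog}(N)$. Our upper bound controls only the number of held points, and we do not know whether a fast sampler can attain it. Our hard instances are also highly symmetric, so it would be useful to find conditions on practical posteriors under which small blocks are accurate.

## References

- K. Balagopalan and K.-S. Jun. Minimum empirical divergence for sub-Gaussian linear bandits. *AISTATS*, 2025.
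- L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM J. Comput.*, 2009.
- P. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 2021.
- B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.*, 1988.
- J.-Y. Cai, M. Fürer and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 1992.
- Y. Cherapanamjeri, C. Daskalakis, G. Farina and S. Mohammadpour. Learning correlated reward models: statistical barriers and opportunities. *ICLR*, 2026.
- F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi and A. Tomkins. Tight bounds for learning RUMs from small slates. *NeurIPS*, 2024.
- L. Hella. Logical hierarchies in PTIME. *Inform. and Comput.*, 1996.
- A. Klivans, R. O'Donnell and R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.
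- E. Mazumdar, A. Pacchiano, Y. Ma, P. Bartlett and M. Jordan. On Thompson sampling with Langevin algorithms. arXiv:2002.10002, 2020.
- N. Menet, J. Hübotter, P. Kassraie and A. Krause. LITE: efficiently estimating Gaussian probability of maximality. arXiv:2501.13535, 2025.
- M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, 2000.
- M. Phan, Y. Abbasi-Yadkori and J. Domke. Thompson sampling with approximate inference. arXiv:1908.04970, 2019.
- A. Razborov. A simple proof of Bazzi's theorem. *ACM Trans. Comput. Theory*, 2009.
- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.*, 2014.
- S. Takeno and S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.
- W. Wang and X. Zhang. On the suboptimality of GP-UCB under polynomial effective optimism. arXiv:2312.01386, 2023.
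- Y. Xu. Bellman-sufficient information complexity. arXiv:2606.11171, 2026.
- Z. Yi, Y. Wei, C. X. Cheng, K. He and Y. Sui. Improving sample efficiency of high dimensional Bayesian optimization with MCMC. arXiv:2401.02650, 2024.

## Appendix: Proofs for Section 6

### A.1 Proof of Lemma 6

(a) For each pair of distinct classes, choose an experiment whose law differs between them. There are finitely many such experiments, each with finitely many outcomes. Repeat them all independently, keeping the marked index. With enough repetitions, the empirical laws identify the class.

(b) Apply (a) to the $2N$ marked vectors arising from $X$ and $X'$. Drawing an index uniformly and then identifying its class is an $(r+1)$-experiment. Letting $\delta\to0$ shows that each class contains equally many indices of $X$ and of $X'$. ∎

### A.2 Proof of Lemma 7

Products and sums over $i$ run over active indices. For $s\in[0,1]$, put

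$$
u_s=\prod_i\big(1-s\Phi(X_i/\eta)\big),
$$

so that $\Psi_\eta(X)=\mathbb Eu_1$. Let $\Pi$ be the $L^2$ projection onto polynomials in $X$ of degree at most $k$.

**Step 1: some $k\le(C\Lambda/\eta)^C$ gives $\|u_s-\Pi u_s\|_2\le e^{-5\Lambda}$ for all $s$.**

For real $a,b$ with $|b|\le1/(6\sqrt\Lambda)$, we have $|\Phi(a+\mathrm ib)-\Phi(a)|\le2|b|\phi(a)$. If $a\ge-2\sqrt\Lambda$, the Mills ratio bound gives $\phi(a)\le3\sqrt\Lambda\,\Phi(a)$. Otherwise $\phi(a)\le1/N$. In both cases,

$$
|1-s\Phi(a+\mathrm ib)|\le1-s\Phi(a)+2s|b|\phi(a)\le1+1/N. \tag{1}
$$

Let $G,G'$ be independent copies of $X-\mathbb EX$. Let $U(\theta)$ be $u_s$ evaluated at the Maurey–Pisier rotation $\mathbb EX+G\cos\theta+G'\sin\theta$. This function is entire and $2\pi$-periodic. Its Fourier coefficients $c_j$ always satisfy $\sum_j|c_j|^2\le1$.

With probability at least $1-e^{-20\Lambda}$, all $|G_i|$ and $|G_i'|$ are at most $C\sqrt\Lambda$. On this event, (1) gives $|U|\le e$ on the strip $|\operatorname{Im}\theta|\le\tau:=c\eta/\Lambda$. Hence $|c_j|\le e^{1-\tau|j|}$. For $J=\lceil C\Lambda/\tau^2\rceil$, it follows that

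$$
\mathbb E\sum_{|j|>J}|c_j|^2\le2e^{-20\Lambda}.
$$

Let $u^{(l)}$ be the degree-$l$ Hermite component of $u_s$. Mehler's formula gives $\mathbb E\,U(\theta)U(\theta')=\sum_l\|u^{(l)}\|_2^2\cos^l(\theta-\theta')$. Therefore

$$
\mathbb E|c_j|^2=\sum_l\|u^{(l)}\|_2^2\,\mathbb P(S_l=j),
$$

where $S_l$ is a simple random walk. For $l>k:=4(2J+1)^2$, we have $\mathbb P(|S_l|\le J)\le(2J+1)/\sqrt l\le1/2$. Thus $\sum_{l>k}\|u^{(l)}\|_2^2\le4e^{-20\Lambda}\le e^{-10\Lambda}$.

**Step 2: a projected differential equation approximates $\Psi_\eta$.**

For $s<1$, define

$$
z_s(x)=\frac{\Phi(x/\eta)}{1-s\Phi(x/\eta)},\qquad Z_s=\sum_iz_s(X_i).
$$

Then $0\le Z_s\le N/(1-s)$ and $\partial_su_s=-Z_su_s$. Let the polynomial $v_s$ solve $\partial_sv_s=-\Pi Z_sv_s$ with $v_0=1$. The difference $d_s=\Pi u_s-v_s$ satisfies $d_0=0$ and

$$
\partial_sd_s=-\Pi Z_s\Pi\,d_s-\Pi Z_s(u_s-\Pi u_s).
$$

The operator $\Pi Z_s\Pi$ is positive semidefinite, so the first term cannot increase the norm. At $s_*=1-e^{-3\Lambda}$, Step 1 gives $\|d_{s_*}\|_2\le3\Lambda Ne^{-5\Lambda}$. Also $|u_1-u_{s_*}|\le Ne^{-3\Lambda}$. Since $N\le e^\Lambda/2$ and $e^\Lambda\ge4$,

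$$
|\Psi_\eta(X)-\mathbb Ev_{s_*}|\le e^{-2\Lambda}. \tag{2}
$$

**Step 3: $\mathbb Ev_{s_*}$ is the same for $X$ and $X'$ when $X\equiv_{2k+1}X'$.**

Let $\alpha$ range over pairs consisting of a list $(i_1,\dots,i_k)$ of indices and a set $A\subseteq\{1,\dots,k\}$. Put $p_\alpha=\prod_{j\in A}X_{i_j}$, and define

$$
Sh=\sum_\alpha p_\alpha\,\mathbb E[p_\alpha h].
$$

This operator is positive semidefinite, has finite rank, and has the same range as $\Pi$. Define $S'$ and $\Pi'$ from $X'$. Choose a polynomial $q$ with $q(0)=0$ that equals $1$ at every nonzero eigenvalue of $S$ and $S'$. Then $\Pi=q(S)$ and $\Pi'=q(S')$.

The iterated-integral series for $v_{s_*}$ converges because $Z_s$ is bounded on $[0,s_*]$. After we substitute $q(S)$ for $\Pi$, it suffices to compare terms of the form

$$
\langle1,\,S^{a_1}Z_{s_1}\cdots S^{a_j}Z_{s_j}1\rangle,\qquad a_1,\dots,a_j\ge1.
$$

Expand each $S$ and each $Z$. The result is a sum, over a sequence of lists and single indices, of products of factors

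$$
\mathbb E[p_\alpha p_{\alpha'}]\qquad\text{or}\qquad\mathbf 1\{i\text{ active}\}\,\mathbb E[p_\alpha z_s(X_i)p_{\alpha'}].
$$

Here $\alpha,\alpha'$ are consecutive in the sequence, and the constant $1$ replaces $p$ at the two ends.

Draw the lists and indices in order, dropping each when it is no longer needed. This is a $(2k+1)$-experiment, and every factor is a function of one of its views. The sum is a power of $N$ times the expectation of a fixed function of these views. It is therefore the same for $X$ and $X'$. Applying (2) to both vectors proves the lemma. ∎

### A.3 Proof of Lemma 8

Write each active coordinate as $X_i=\langle v_i,z\rangle-a_i$, where $|v_i|=1$ and $z$ has the standard Gaussian law $\gamma$. Put

$$
K_h=\{z:\langle v_i,z\rangle\le a_i-h\text{ for all active }i\},\qquad z_0=\mathbb E[z\mid z\in K_0].
$$

By assumption, $z_0\in K_{1/16}$. Jensen's inequality gives $e^{|z_0|^2}\le\mathbb E[e^{\langle z_0,z\rangle}\mid K_0]\le e^{\Lambda+|z_0|^2/2}$, so $|z_0|\le\sqrt{2\Lambda}$. Gaussian concentration gives $\mathbb E\operatorname{dist}(z,K_0)^2\le C\Lambda$.

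Set $t=1/(512\Lambda)$. Let $z'$ be the projection of $z$ onto $K_t$, and put $w=z-z'$ and $W^2=\mathbb E|w|^2$.

**The number of tight constraints.** We use Stein's identity as in degrees-of-freedom calculations (Meyer and Woodroofe, 2000; Bellec and Zhang, 2021). The map $z\mapsto w$ is Lipschitz and piecewise affine. Almost everywhere, its derivative is the orthogonal projection $Q$ onto the span of the normals tight at $z'$, and $w=Qw$. With $J=\operatorname{rank}Q$, Stein's identity gives $\mathbb EJ=\mathbb E\langle w,z\rangle$.

For a fixed index set $A$, let $Q_A$ project onto the span of $(v_i)_{i\in A}$. Then $\mathbb Ee^{|Q_Az|^2/4}\le2^{|A|/2}$, so

$$
\mathbb E\sum_A(2N)^{-|A|}e^{|Q_Az|^2/4}\le e.
$$

Since $Q=Q_A$ for some $A$ of size $J$, Jensen's inequality gives $\mathbb E|Qz|^2\le4(1+\Lambda\mathbb EJ)$. By Cauchy–Schwarz, $\mathbb EJ\le2W\sqrt{1+\Lambda\mathbb EJ}$. Hence

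$$
\mathbb E\langle w,z\rangle=\mathbb EJ\le1+8\Lambda W^2. \tag{3}
$$

**The distance to $K_t$.** Write $w=\sum_i\lambda_iv_i$, where the $\lambda_i\ge0$ are supported on constraints tight at $z'$. Let $\lambda=\sum_i\lambda_i$, and let $y$ be the projection of $z$ onto $K_0$. Then

$$
\langle w,y-z'\rangle\le t\lambda,\qquad\langle w,z'-z_0\rangle\ge(1/16-t)\lambda\ge\lambda/32. \tag{4}
$$

Since $\langle w,z'\rangle\le\langle w,z\rangle$, these inequalities give

$$
|w|^2=\langle w,z-y\rangle+\langle w,y-z'\rangle\le|w|\operatorname{dist}(z,K_0)+32t\big(\langle w,z\rangle+|w||z_0|\big).
$$

Taking expectations and using (3), we get $W^2\le C\sqrt\Lambda\,W+1+W^2/2$. So $W^2\le C\Lambda$ and $\mathbb EJ\le C\Lambda^2$. By Markov's inequality, $|w|\le C\sqrt\Lambda$ and $J\le C\Lambda^2$ on a set $\mathcal A$ with $\gamma(\mathcal A)\ge1/2$.

**The volume of $K_h$.** Let $\theta=c\Lambda^{-3/2}$ and $\Theta(z)=z'+\theta w=(1-\theta)z'+\theta z$. The map $\Theta$ is Lipschitz and strongly monotone, hence injective. Its Jacobian determinant is $\theta^J$ almost everywhere. For small enough $c$, it maps $\mathcal A$ into $K_{t/2}$.

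By (4), $\langle w,z\rangle\ge|w|^2-|w||z_0|$. Consequently, on $\mathcal A$,

$$
|\Theta(z)|^2=|z-(1-\theta)w|^2\le|z|^2+2|w||z_0|\le|z|^2+C\Lambda .
$$

A change of variables now gives

$$
\gamma(K_{t/2})\ge\tfrac12\theta^{C\Lambda^2}e^{-C\Lambda}\ge e^{-C\Lambda^3}.
$$

By Prékopa's theorem, $h\mapsto\log\gamma(K_h)$ is concave. Interpolating between $0$ and $t/2$ yields $\gamma(K_h)\ge e^{-Ch\Lambda^4}\gamma(K_0)$ for $0\le h\le t/2$. Taking $h=c\Lambda^{-4}$ proves the lemma. ∎

### A.4 Proof of Lemma 9

Set

$$
\alpha=\frac1{10\log(2N)},\qquad j_*=\Big\lceil\frac2\alpha\log\frac2\delta\Big\rceil,\qquad \delta_0=e^{-\Lambda}=\frac{\delta}{16(2N)^{j_*}}.
$$

Then $\log(2N)\le\Lambda\le C\log^3(N/\delta)$. Let $R=2\sqrt\Lambda$. Choose $\eta=c\Lambda^{-5}$ so that $\eta(R+1)\le1$ and $2R\eta$ is at most the margin in Lemma 8. Let $r_0\ge1$ be the number of slots that Lemma 7 requires for these $\Lambda$ and $\eta$.

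We prove by induction on $j$ that, for all Gaussian vectors on $N$ indices,

$$
X\equiv_{r_0+j}X'\quad\Longrightarrow\quad O(X)-O(X')\le e^{-\alpha j/2}O(X)^{1-\alpha}+8(2N)^j\delta_0. \tag{5}
$$

At $j=j_*$ the right side is at most $\delta$. Exchanging $X$ and $X'$ then proves the lemma.

The case $j=0$ is trivial. Let $j\ge1$ and write $O=O(X)$. We may assume $O>8\delta_0$. Then no coordinate of $X$ is a positive constant, and the same holds for $X'$. Replace constant coordinates by zero and rescale the others, so that both vectors are normalized. This preserves their orthant probabilities and their equivalence. Fix the bijection $i\mapsto i'$ from Lemma 6(b). Let $\phi_i\le(2\pi)^{-1/2}$ be the common density of an active pair $X_i,X'_{i'}$.

**Case 1: some active $i$ has $\mathbb E[-X_i\mid X\le0]<1/16$.**

Let $p(a)$ and $p'(a)$ be the orthant probabilities of $X$ given $X_i=a$ and of $X'$ given $X'_{i'}=a$. The induction hypothesis applies to these conditional vectors.

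By Markov's inequality, some interval $I\subseteq[-1/8,0]$ satisfies $\int_Ip\,\phi_i=O/2$. Also $\int_I\phi_i\le1/16$. Hölder's inequality on $I$ and on its complement gives

$$
\int p^{1-\alpha}\phi_i\le(O/2)^{1-\alpha}(16^{-\alpha}+1)=2^{-\alpha}\cosh(2\alpha\log2)\,O^{1-\alpha}\le e^{-\alpha/2}O^{1-\alpha}.
$$

The last step uses $\cosh x\le e^{x^2/2}$ and $\alpha\le1/10$. Integrating the induction hypothesis against $\phi_i$ proves (5).

**Case 2: there is no such $i$.**

Let $\xi_i\sim\mathcal N(R,1)$ be independent of each other and of $X$. For $s>0$, define

$$
F(s)=\mathbb P(X_i+s\xi_i\le0\text{ for all active }i)=\mathbb E\prod_{i\text{ active}}\Phi(-X_i/s-R).
$$

All $\xi_i$ are at most $2R$ with probability at least $1-Ne^{-2\Lambda}\ge7/8$. Lemma 8 therefore gives $F(\eta)\ge\frac78\cdot\frac34O\ge\frac58O$.

We have $F(s)\to O$ as $s\downarrow0$. Differentiate the product in $s$, condition its $i$-th term on $X_i=-sb$, and integrate over $s\in(0,\eta]$. This gives

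$$
O=F(\eta)+\int p\,d\omega,\qquad d\omega(i,s,b)=b\,\phi(b-R)\,\phi_i(-sb)\,db\,ds. \tag{6}
$$

The integral includes a sum over active $i$. The integrand $p(i,s,b)$ is the orthant probability of $(X_l+s\xi_l)_{l\ne i,\ l\text{ active}}$ given $X_i=-sb$, with the remaining coordinates set to zero.

The positive part $\omega_+$ has mass at most $N\eta(R+1)\le N$. The negative part has mass at most $N\phi(R)\le\delta_0$. Hence

$$
\int p\,d\omega_+\le O-F(\eta)+\delta_0\le O/2.
$$

By Hölder's inequality,

$$
\int p^{1-\alpha}d\omega_+\le(O/2)^{1-\alpha}N^\alpha=\tfrac12e^{1/10}O^{1-\alpha}\le e^{-\alpha/2}O^{1-\alpha}.
$$

Under the bijection $i\mapsto i'$, identity (6) holds for $X'$ with the same measure $\omega$ and a corresponding integrand $p'$. The two smoothed terms differ by at most $\delta_0$, by Lemma 7 with the active means shifted by $R\eta$. The induction hypothesis applies to each pair $p,p'$. Therefore

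$$
O(X)-O(X')\le2\delta_0+\int(p-p')\,d\omega_+\le e^{-\alpha j/2}O^{1-\alpha}+\big(2+8N(2N)^{j-1}\big)\delta_0 .
$$

This implies (5) and completes the induction. ∎
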